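# SPECTRAL OUTLIERS OF RANDOM GRAPHS WITH GENERAL EDGE PROBABILITIES AND DEGREE DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study random graphs with independent edges through the matrix whose entry at an edge $uv$ is $f(d_u,d_v)$, where $d_u,d_v$ are the degrees. The fixed function $f$ obeys a size bound and a smoothness bound. Up to scaling, this covers the regularized Laplacian, the trimmed adjacency matrix, and the matrix of Coja-Oghlan and Lanka. Our one assumption on the edge probabilities is that each is at most $n^{-\delta}$ times the expected degree, rounded up, of either endpoint. No block structure, low rank, or bound on the degrees is needed. We show that the eigenvalues at a fixed distance from the spectra of finite trees are described, with multiplicities and eigenvectors, by a deterministic operator built from a branching process with $n$ types. The expected eigenvalue counts hold up to an arbitrarily small shift, an arbitrarily small relative error, and an explicit additive term that accounts for small dense subgraphs. For planted partitions whose classes share one expected degree distribution, the operator splits according to the eigenvalues of the class transition matrix, whatever the number of classes. For nonnegative $f$ this gives an exact threshold for an eigenvalue to produce an extreme outlier.

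**Key words.** random graphs, spectral methods, outliers, branching processes, planted partitions

**AMS subject classifications.** 05C80, 60B20

## 1. Introduction

A spectral partitioning heuristic chooses a matrix and reads a partition off the eigenvectors whose eigenvalues stand apart from the rest. For a sparse graph with widely varying degrees the adjacency matrix is a poor choice, since its extreme eigenvalues record the largest degrees. The usual remedy is to rescale each entry by a function of the degrees of its endpoints. Coja-Oghlan and Lanka [11] proved that one such rescaling works for heavy-tailed degree distributions, provided that there is a fixed number of classes of linear size and all expected degrees are large. Behind their work lies a broader question: when do spectral heuristics succeed, and where are their limits?

To answer it one has to know the *outliers* of the matrix: where they lie, how many there are, and what their eigenvectors look like. Norm bounds such as those of [11] leave an error that disappears only as the degrees grow. At bounded degree, the fluctuations of the degrees affect the spectrum at leading order, and the rescaling makes the entries dependent.

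In this paper we determine the outliers for a whole class of rescalings and for nearly arbitrary edge probabilities. Every vertex may have a connection profile of its own. Expected degrees from below one up to order $n$ may occur in the same graph, and the number of outliers may grow polynomially with $n$.

### 1.1. The random graph model and the main result

Let $V=\{1,\dots,n\}$, and let $P=(p_{uv})$ be a symmetric matrix with entries in $[0,1]$. In the random graph $G=G(P)$, each pair $u\ne v$ is an edge with probability $p_{uv}$, independently. Put
$$\bar d_u=\sum_v p_{uv},\qquad w_u=1+\lfloor\bar d_u\rfloor,\qquad \theta=\max_{u,v}\frac{p_{uv}}{w_uw_v}.$$
We call $P$ *$\delta$-diffuse* if $p_{uv}\le n^{-\delta}w_u$ for all $u,v$.

A symmetric real function $f$ of two positive integers is *admissible* if
$$|f(a,b)|\le (ab)^{-1/2},\qquad |f(a,b)-f(a-1,b)|\le a^{-1}(ab)^{-1/2}, \tag{1}$$
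where the second bound is required for $a\ge2$. For a locally finite graph $G$ with degrees $d_u$, the matrix $M=M(G)$ has entry $f(d_u,d_v)$ if $uv$ is an edge, and $0$ otherwise.

The regularized Laplacian [20] corresponds to the admissible function $((a+\tau)(b+\tau))^{-1/2}$, $\tau>0$. Suitable constant multiples of $\mathbf 1\{a,b\ge d_{\rm m}\}/(ab)$, used in [11], and of $\mathbf 1\{a,b\le d_{\max}\}$, used in [2], are admissible too.

Let $\Sigma$ be the closure of the set of all eigenvalues of $M(T)$, where $T$ ranges over finite trees, and let $\rho=\max\Sigma$. This set depends only on $f$. It plays the role of the bulk: already in $G_{n,d/n}$, each fixed tree is a component with high probability.

We now define the deterministic object. Let $\mathbf T_u$ be the random rooted tree whose root has *type* $u$, and in which a vertex of type $a$ has, independently for each $b\in V$, a Poisson($p_{ab}$) number of children of type $b$. Let $\mu$ be the sum of the laws of $\mathbf T_1,\dots,\mathbf T_n$. On $\mathcal H=L^2(\mu)$ define
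$$(\mathcal MF)(T,o)=\sum_{v\sim o}f(d_o,d_v)\,F(T,v).$$
This is a self-adjoint operator of norm at most one.

For $I\subset\mathbf R$, let $I^\varepsilon$ be its closed $\varepsilon$-neighborhood. Let $N_G(I)$ and $N_P(I)$ be the ranks of the spectral projections $1_I(M)$ and $1_I(\mathcal M)$.

**Theorem 1.** *Let $f$ be admissible, let $\delta,\varepsilon>0$, and let $I$ be a compact set disjoint from $\Sigma$. There is $n_0=n_0(f,I,\delta,\varepsilon)$ such that the following hold for all $n>n_0$ and all $\delta$-diffuse $P$.*

1. $\mathbf E\,N_G(I)\le(1+\varepsilon)N_P(I^\varepsilon)+n^{1+\varepsilon}\theta^2+1/n$.
2. *For every integer $0\le N\le N_P(I)$ we have $\mathbf E\min\{N_G(I^\varepsilon),N\}\ge(1-\varepsilon)N$.*
3. *There is a linear map $F\mapsto x_F$ from $\mathcal H$ to random vectors in $\mathbf R^V$, with $x_F(u)$ determined by the labeled ball of radius $\lceil(\ln n)^{1/8}\rceil$ around $u$ in $G$, such that every unit vector $F$ in the range of $1_I(\mathcal M)$ satisfies*
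$$\mathbf E\,\big|\|x_F\|^2-1\big|\le\varepsilon,\qquad \mathbf E\,\|x_F-1_{I^\varepsilon}(M)x_F\|^2\le\varepsilon .$$

**Corollary 2.** *Let $f$ be admissible, let $\delta,\varepsilon>0$, and let $n$ be sufficiently large. If $P$ is $\delta$-diffuse and $\theta\le n^{-1/2-\delta}$, then with probability at least $1-\varepsilon$ the sets $\Sigma\cup\operatorname{spec}M$ and $\Sigma\cup\operatorname{spec}\mathcal M$ are at Hausdorff distance at most $\varepsilon$.*

Some comments on the assumptions are in order. The function $f$ does not depend on $n$, and we claim nothing about eigenvalues inside $\Sigma$. Under the hypotheses of [11] (with loops discarded) we have $\theta=O(1/n)$, and diffuseness follows from the bound on the maximum weight assumed there.

The exponent $1/2$ in Corollary 2 cannot be lowered, so the additive term in Theorem 1 cannot be dropped. To see this, let $P$ consist of $\sqrt n$ diagonal blocks of size $\sqrt n$ with entries $n^{-1/2}$, so that $\theta=n^{-1/2}/4$. Each $\mathbf T_u$ is almost surely finite, whence $\operatorname{spec}\mathcal M\subset\Sigma$. Each block has a component with four vertices and five edges with probability $\Omega(n^{-1/2})$, so $G$ has one with probability $\Omega(1)$. For the regularized Laplacian with $\tau=1$, such a component has an eigenvalue of at least $5/7$, while $\rho=1/\sqrt2<5/7$.

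For planted partitions the operator $\mathcal M$ can be decomposed. Let $V_1,\dots,V_k$ be a partition of $V$, with any $k\le n$. Write $\psi(u)$ for the class of $u$, and let $\pi_i=|V_i|/n$. We call $P$ *balanced* if all $\bar d_u$ are positive and

- $p_{uv}=\phi_{\psi(u)\psi(v)}\,\bar d_u\bar d_v/\sum_x\bar d_x$ for a symmetric matrix $(\phi_{ij})$;
- the matrix $Q=(\phi_{ij}\pi_j)$ is stochastic;
- the numbers $\bar d_u$ have the same empirical distribution in every class.

Let $W$ have this distribution, let $\tilde d=\mathbf EW^2/\mathbf EW$, and let $\lambda_1,\dots,\lambda_k$ be the eigenvalues of $Q$.

**Theorem 3.** *Let $f$ be admissible and $P$ balanced. For each eigenvalue $\lambda$ of $Q$ there is a self-adjoint operator $\mathcal M_\lambda$, depending only on $f$, $W$, and $\lambda$, with the following properties.*

1. *For every compact $I$ disjoint from $\Sigma$, $N_P(I)=\sum_{i=1}^k\operatorname{rank}1_I(\mathcal M_{\lambda_i})$.*
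2. *If $f\ge0$, then $\|\mathcal M_\lambda\|>\rho$ if and only if $|\lambda|\kappa>1$, where $\kappa=\kappa(f,W)$ is defined in (15).*
3. *For the regularized Laplacian with $\tau>0$ we have $\rho=(1+\tau)^{-1/2}$ and $\kappa=\min\{1/\rho,\ \tilde d\rho\}$. Thus $\|\mathcal M_\lambda\|>\rho$ if and only if $\lambda^{-2}<1+\tau<\tilde d^{\,2}\lambda^2$.*

Theorem 3 is an exact statement about $\mathcal M$. Theorem 1 carries over to $G$ those outliers that keep a fixed distance from $\Sigma$. For example, Corollary 2 applies to $k\le n^{1/2-\delta}$ equal classes if $\mathbf EW\ge1$ and all expected degrees are at most $n^{1-\delta}/k$.

At the other extreme, take $k=n$. Let $G$ be obtained from *any* $D$-regular graph with $D\ge n^{1/2+\delta}$ by keeping each edge with probability $d/D$, where $d$ is constant. Then the outliers of $M(G)$ are asymptotically determined by $f$, $d$, and the eigenvalues of the host graph divided by $D$. No other feature of the host matters.

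### 1.2. Related work

For general edge probabilities, Oliveira [19] proved concentration of the normalized Laplacian when all degrees are at least logarithmic. Le, Levina, and Vershynin [18] treated regularized matrices at bounded degree. Like [11], these results are up to constant factors, and they locate outliers only as the degrees grow.

Exact results at bounded degree mostly concern the nonbacktracking matrix. They cover block models [6], degree-corrected block models with bounded weights [15], and inhomogeneous graphs whose expectation has low rank [21]. They were used to count the negative outliers of the Bethe–Hessian in block models with equal expected degrees [13, 22]. For a fixed number of classes, the window in part 3 of Theorem 3 is in line with the predictions of Dall'Amico, Couillet, and Tremblay [12].

Corollary 2 is a statement of strong convergence type. Such results are known for random regular graphs [14] and for random permutations and lifts [5, 10], and recently for the degree-regular block model [23]. These models are highly symmetric and have bounded degrees. The closest result in spirit is the intrinsic freeness theorem of Bandeira, Boedihardjo, and van Handel [3], extended beyond Gaussian matrices in [8]. It compares an unstructured random matrix with a deterministic operator, but for graphs it needs growing degrees. In Theorem 1 the branching process takes the place of their free model.

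Our proof uses neither high trace moments nor symmetry. It borrows three ideas. Poincaré inequalities were used to exclude outliers by Haagerup and Thorbjørnsen [16]. Resampling the graph outside a ball is central to [4]. Polynomials on tree-like balls were used to prove delocalization in [9].

To summarize, what is new here is

- relative to [11, 18, 19], that outliers are located exactly at bounded degree;
- relative to [5, 6, 15, 21, 23], that neither a bounded number of types nor low rank is needed, and that degrees may be heavy-tailed;
- relative to [3, 8], that degrees may be bounded and entries may depend on them.

### 1.3. Organization of the paper

Section 2 fixes notation and basic facts. In section 3 we deduce Theorem 1 from a locality theorem for the graph (Theorem 8) and three lemmas. Theorem 8 is proved in section 4, and its counterpart for the tree in section 5. Section 6 proves Theorem 3.

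## 2. Preliminaries and notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius (Hilbert–Schmidt) norm. The coordinate vectors are $\mathbf e_u$, and $1_U$ is the coordinate projection onto $U$.

If a matrix $E$ is supported on the edges and $|E_{uv}|\le c_{uv}(d_ud_v)^{-1/2}$, then by Cauchy–Schwarz
$$|\langle x,Ez\rangle|^2\le\Big(\sum_u\frac{|x_u|^2}{d_u}\sum_{v\sim u}c_{uv}\Big)\Big(\sum_v\frac{|z_v|^2}{d_v}\sum_{u\sim v}c_{uv}\Big). \tag{2}$$
Hence $\|M\|\le1$, also after setting any entries to zero. Moreover, if each vertex of $U'$ has degree at least $D$ and at most $j$ neighbors in $U$, then
$$\|1_UM1_{U'}\|\le\sqrt{j/D}. \tag{3}$$

We use the Efron–Stein inequality [7, Theorem 3.1] and the Poisson Poincaré inequality [17, Theorem 18.7] in the following form.

**Fact 4.** *Let $\mathcal S$ be a Poisson process, or a random subset of a finite set whose elements are included independently. Every square integrable $\Phi$ satisfies*
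$$\operatorname{Var}\Phi(\mathcal S)\le\mathbf E\sum_{e\in\mathcal S}(\Phi(\mathcal S)-\Phi(\mathcal S-e))^2.$$

By the Mecke formula [17, Theorem 4.1], summing over the neighbors of the root turns $\mu$ into a measure $\vec\mu$ on trees with a distinguished directed edge. It is described as follows: with weight $p_{ab}$, join the roots of independent copies of $\mathbf T_a$ and $\mathbf T_b$. As $P$ is symmetric, $\vec\mu$ is invariant under reversing the edge. This is equivalent to the *mass transport principle* [1]: for all measurable $\Phi\ge0$,
$$\int\sum_v\Phi(T,o,v)\,d\mu=\int\sum_v\Phi(T,v,o)\,d\mu .$$
Together with the argument for (2), it shows that $\mathcal M$ is a self-adjoint contraction.

**Lemma 5.** *If $U$ is finite and each component of $G[U]$ has at most one cycle, then the principal submatrix $M_{U\times U}$ has its spectrum in $\Sigma$. For every locally finite forest $T$, $\operatorname{spec}M(T)\subset\Sigma$.*

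*Proof.* We may assume that $G[U]$ is connected. If it is a tree, attach new neighbors to each $v\in U$ until its degree is $d_v$, and give each new neighbor $j$ leaves. In the resulting finite tree, the entries between $U$ and the rest tend to zero as $j\to\infty$. So the eigenvalues of $M_{U\times U}$ lie in $\Sigma$.

If $G[U]$ has a cycle, take its $j$-fold cyclic cover, keep the numbers $d_v$, and delete one edge of the long cycle. The previous argument applies to this tree. A unit eigenvector of $M_{U\times U}$ lifts to a vector of norm $\sqrt j$ that satisfies the eigenvalue equation up to an error of norm $O(1)$. Now let $j\to\infty$.

For a forest, the finite compressions of $M(T)$ have spectrum in $\Sigma$ and converge strongly to $M(T)$. ∎

For a vertex $c$, define a function $s_c$ by
$$s_c(c)=\frac4{d_c+1},\qquad s_c(v)=\frac{4}{(d_c+1)d_v}\quad(v\sim c),$$
and $s_c=0$ elsewhere. For a pair $e=ab$, let $S_e$ be the diagonal matrix $(s_a+s_b)^{1/2}$. Then $\|S_e\|^2\le8$, and
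$$\sum_c(d_c+1)s_c(v)\le8\quad\text{for all }v,\qquad\text{hence}\qquad\sum_{e\in G}\|S_ex\|^2\le8\|x\|^2. \tag{4}$$

**Lemma 6.** *Let two graphs differ in one edge $e$, and let $\Delta$ be the difference of their matrices. Let $S=S_e$ be computed in either graph. Then $\|\Delta\|_F=O(1)$, and $\|E\Delta x\|\le\|ES\|\,\|Sx\|$ for every operator $E$ and vector $x$.*

*Proof.* Let $e=ab$, and take degrees in the larger graph. By (1), inequality (2) applies to $\Delta$ with $c_{ab}=1$, with $c=1/d_a$ on the other edges at $a$, with $c=1/d_b$ on the other edges at $b$, and with $c=0$ elsewhere. This gives $\|\Delta\|_F^2\le6$ and $|\langle z,\Delta x\rangle|\le\|Sz\|\|Sx\|$. ∎

**Parameters.** Until the end of section 5 we fix $f,I,\delta,\varepsilon$. All asymptotic notation is uniform over $\delta$-diffuse $P$. Set
$$r=\lceil(\ln n)^{1/8}\rceil,\qquad K=e^{r},\qquad m=\lceil(\ln n)^{1/3}\rceil,\qquad K'=e^{\sqrt{\ln n}} .$$
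The symbol $\eta$ stands for any quantity that is $O((\ln n)^{-j})$ for every fixed $j$. Examples are $K^{-1/3}$, $K^{O(r)}2^{-m}$, and $K^{O(r)}n^{-\delta/2}$.

**Hubs.** The following definitions apply both to $G$ and to typed trees, where a vertex inherits $w_u$ from its type. A vertex is *light* if $w_u\le K$, and a *hub* otherwise. A pair with a light endpoint has $p_{uv}\le Kn^{-\delta}$.

A light vertex is *regular* if $d_u\le2K$. A hub is *regular* if $|d_u-w_u|\le w_u^{2/3}$. By the Chernoff bounds,
$$\Pr[u\text{ is irregular}]\le\exp(-K^{1/4}). \tag{5}$$
This remains true if $O(1)$ edges at $u$ are forced and pairs of total probability $O(1)$ are forbidden. Let $\mathcal E$ be the event that all vertices of $G$ are regular. It fails with probability $O(n^{-20})$.

**Balls.** Let $\Lambda_j(u)$ be the set of vertices reachable from $u$ by a path of length less than $j$ all of whose vertices are light. It is empty if $u$ is a hub. The *ball* $B_j(u)$ consists of the root $u$ and all edges that meet its *interior* $\Lambda_j(u)$. Thus we never explore beyond a hub. We abbreviate $B(u)=B_r(u)$.

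A ball is *simple* if it is a tree, its vertices have distinct types, and its interior degrees are at most $2K$. In $G$ each vertex is its own type, so simple balls are the same objects in both settings. Two balls are *apart* if they share no light vertex. In particular, the ball of a hub is apart from every ball, including itself.

A *pattern* $H$ is a tree on at most $K^{O(r)}$ elements of $V$, some of whose light vertices are declared interior. It *occurs* if its edges are present and its interior vertices have no further edges. Put
$$\operatorname{wt}(H)=\prod_{e\in H}p_e\prod_{a\text{ interior}}e^{-\bar d_a}.$$

**Fact 7.** *Let $H$ be a pattern containing $u$. The expected number of occurrences of $H$ in $\mathbf T_u$, with $u$ at the root, is $\operatorname{wt}(H)$. In $G$, it occurs with probability $(1\pm\eta)\operatorname{wt}(H)$, also given the occurrence of a simple ball that shares no light vertex with $H$.*

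*Proof.* The first claim is the Mecke formula. In $G$, the exponential factor is replaced by $\prod(1-p_e)$ over the pairs still required to be absent. Each of these has $p_e\le Kn^{-\delta}$, and their sum is at most $K^{O(r)}$. This sum differs from $\sum_{a\text{ interior}}\bar d_a$ by $K^{O(r)}$ terms of size at most $Kn^{-\delta}$. ∎

In particular, for simple balls $A,A'$ that are apart and have roots $u,v$,
$$\Pr[B(u)=A]=(1\pm\eta)\mu(A),\qquad \Pr[B(u)=A,\,B(v)=A']=(1\pm\eta)\mu(A)\mu(A'). \tag{6}$$
The first estimate holds for every simple $A$. We ignore balls with $\mu(A)=0$.

## 3. Comparing the graph with the tree

### 3.1. Background: Why outliers are local

This subsection is informal and is not used in the proofs.

An eigenvector whose eigenvalue lies outside $\Sigma$ has almost no mass on any one tree-like ball. Hence deleting an edge hardly mixes such eigenvectors with each other. It only adds to each of them a correction near that edge. By the Efron–Stein inequality, the $(u,v)$ entry of a smoothed spectral projection is then nearly a function of the balls around $u$ and $v$. Such a function is an integral kernel on $\mathcal H$, and its range nearly lies in a spectral subspace of $\mathcal M$.

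Initially we have no control on the number of outliers or the gaps between them. We therefore smooth the projection by an exponential weight, for which the main error terms are proportional to the quantity being estimated.

### 3.2. Proof of Theorem 1

Choose $\gamma>0$ with $4\gamma<\min\{\varepsilon,\operatorname{dist}(I,\Sigma)\}$. Let $y:\mathbf R\to[0,1]$ be smooth, equal to $1$ on $I^{2\gamma}$ and to $0$ outside $I^{3\gamma}$. With $L=\ln^2n$, put
$$h(z)=\big(e^{-L\operatorname{dist}(z,I)}-e^{-L\gamma}\big)_+,\qquad X=h(M),\qquad Y=y(M),\qquad \Xi=\mathbf E\|X\|_F^2 .$$
Then $X=YXY$ and $\mathbf EN_G(I)\le(1+o(1))\Xi$.

Let $\mathcal L\subset\mathcal H$ be the space of functions of $B(o)$ that vanish unless this ball is simple. Let $\Pi$ be the orthogonal projection onto $\mathcal L$. For $F\in\mathcal L$, define the random vector $\Psi F$ by $(\Psi F)(u)=F(B(u))$. By (6), $\mathbf E\|\Psi F\|^2=(1\pm\eta)\|F\|^2$.

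For simple balls $A,A'$ that are apart and have roots $u,v$, put
$$\mathcal X(A,A')=\frac{\mathbf E\big[X_{uv};\ B(u)=A,\ B(v)=A'\big]}{\mu(A)\mu(A')} .$$
For all other pairs put $\mathcal X=0$. We also regard $\mathcal X$ as an integral operator on $\mathcal H$.

**Theorem 8.** *We have*
$$\mathbf E\sum_{u,v}\big(X_{uv}-\mathcal X(B(u),B(v))\big)^2\le\eta\,\Xi+n^{1+o(1)}\theta^2+n^{-2}.$$

The next lemma is the counterpart of Theorem 8 for the tree.

**Lemma 9.** *Every $F$ in the range of $1_I(\mathcal M)$ satisfies $\|F-\Pi F\|\le\eta\|F\|$.*

The remaining two lemmas are proved in sections 3.3 and 4.2.

**Lemma 10.** *Let $g$ be a fixed continuous function. For all $F\in\mathcal L$,*
$$\mathbf E\|g(M)\Psi F\|^2=\|g(\mathcal M)F\|^2+o(1)\|F\|^2 .$$
*The same holds conditionally on $B(v)=A'$, if $A'$ is simple and $F$ is supported on balls that are apart from $A'$.*

**Lemma 11.** *Call $(u,v)$ near if $B(u)$ and $B(v)$ are not apart. For all $F,F'\in\mathcal L$,*
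$$\mathbf E\sum_{(u,v)\text{ near}}\|Y\mathbf e_u\|\,\|Y\mathbf e_v\|\,|\Psi F(u)\,\Psi F'(v)|\le\eta\|F\|\|F'\| .$$

*Proof of Theorem 1.* For part 1 we may assume $\Xi\ge(n^{1+\varepsilon}\theta^2+1/n)/2$. The bound in Theorem 8 is then $o(\Xi)$. By (6), this gives $\|\mathcal X\|_F^2=(1+o(1))\Xi$.

Write $F_{A'}=\mathcal X(\cdot,A')$, and let $\mathcal R=1_{I^{3\gamma}}(\mathcal M)$. We apply the conditional form of Lemma 10 with $g=1-y$. Since $(1-Y)X=0$,
$$\begin{aligned}\|(1-\mathcal R)\mathcal X\|_F^2&\le\sum_{A'}\mu(A')\|(1-y(\mathcal M))F_{A'}\|^2\\&\le(1+\eta)\,\mathbf E\sum_v\|(1-Y)(\Psi F_{B(v)}-X\mathbf e_v)\|^2+o(\Xi)=o(\Xi).\end{aligned}$$

Next, for $F,F'\in\mathcal L$,
$$\langle F,\mathcal XF'\rangle=\mathbf E\langle\Psi F,X\Psi F'\rangle-\mathbf E\sum_{(u,v)\text{ near}}X_{uv}\,\Psi F(u)\,\Psi F'(v).$$
We have $\|X\|\le1$ and $|X_{uv}|\le\|Y\mathbf e_u\|\|Y\mathbf e_v\|$. So Lemma 11 yields $\|\mathcal X\|\le1+\eta$. Therefore
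$$(1-o(1))\,\Xi\le\|\mathcal R\mathcal X\|_F^2\le(1+\eta)\operatorname{rank}\mathcal R\le(1+\eta)N_P(I^\varepsilon),$$
which proves part 1.

For the other parts put $x_F=\Psi\Pi F$. Let $F$ be a unit vector in the range of $1_I(\mathcal M)$. Apply Lemma 9, and Lemma 10 with a function $g$ that is $0$ on $I$ and $1$ outside $I^\gamma$. We get
$$\mathbf E\|x_F\|^2=1+o(1),\qquad\mathbf E\|x_F-1_{I^\gamma}(M)x_F\|^2=o(1). \tag{7}$$

Take orthonormal $F_1,\dots,F_N$ in this range, and write $x_j=x_{F_j}$. Let $R$ be the projection onto the span of the vectors $1_{I^\gamma}(M)x_j$. Then
$$\operatorname{rank}R\le\min\{N_G(I^\varepsilon),N\},\qquad R=YRY,\qquad Rx_j=1_{I^\gamma}(M)x_j.$$
Let $\tilde R$ be the matrix $\sum_jx_jx_j^{t}$ with its near entries set to zero. By (6),
$$\mathbf E\|\tilde R\|_F^2\le(1+\eta)\Big\|\sum_j\Pi F_j\otimes\Pi F_j\Big\|_F^2\le(1+\eta)N .$$
By Lemma 11, $\operatorname{tr}(R\tilde R)$ differs from $\sum_j\|Rx_j\|^2$ by at most $\eta N$ in $L^1$. Hence (7) gives
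$$(1-o(1))N\le\mathbf E\operatorname{tr}(R\tilde R)\le\big(\mathbf E\operatorname{rank}R\cdot(1+\eta)N\big)^{1/2}.$$
This proves part 2.

For $N=1$ the same estimates give $\mathbf E\|R-\tilde R\|_F^2=o(1)$. So $\operatorname{tr}(R\tilde R)$ is within $o(1)$, in $L^1$, of both $\operatorname{rank}R$ and $\|x_1\|^2$. Since $\operatorname{rank}R=1$ with probability $1-o(1)$, this and (7) prove part 3. ∎

*Proof of Corollary 2.* Cover $[-1,1]\setminus\Sigma^\varepsilon$ by $J$ closed intervals of length at most $\varepsilon/2$ that avoid $\Sigma$. Apply Theorem 1 to each of them with $\varepsilon'=\min\{\delta,\varepsilon/(4J)\}$. If $N_P(I^{\varepsilon'})=0$, then $\Pr[N_G(I)>0]=o(1)$ by part 1. If $N_P(I)>0$, then $\Pr[N_G(I^{\varepsilon'})=0]\le\varepsilon'$ by part 2 with $N=1$. Every point of $\operatorname{spec}\mathcal M\setminus\Sigma^\varepsilon$ lies in an interval with $N_P(I)>0$. A union bound completes the proof. ∎

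### 3.3. Proof of Lemma 10

We prove the conditional statement. The unconditional one is the case of an empty $A'$.

By the Weierstrass theorem it suffices to show, for fixed $j$, that the conditional mean of $\langle\Psi F,M^j\Psi F\rangle$ is $\langle F,\mathcal M^jF\rangle\pm\eta\|F\|^2$. For $j=0$ this is (6). For $j\ge1$ both quantities are expected sums, over walks $u_0,\dots,u_j$, of
$$F(B(u_0))\,F(B(u_j))\prod_{i<j}f(d_{u_i},d_{u_{i+1}}).$$
Even with $f(a,b)$ replaced by $(ab)^{-1/2}$, this term is bounded in absolute value by
$$\tfrac12F(B(u_0))^2\prod_{i<j}d_{u_i}^{-1}+\tfrac12F(B(u_j))^2\prod_{i>0}d_{u_i}^{-1}. \tag{8}$$
The two products are the probabilities that simple random walk follows the walk and its reversal.

The *trace* of a walk is the union of its edges and the balls $B(u_i)$, with the walk marked and with interior $\bigcup_i\Lambda_r(u_i)$. Call the walk *generic* if its trace is a tree with distinct types, has interior degrees at most $2K$, and contains no light type of $A'$. This property is invariant under reversal. Generic traces are patterns, and they are the same objects in the graph and in the tree.

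*Generic walks.* Fix a generic trace $H$. By Fact 7, it has weight $(1\pm\eta)\operatorname{wt}(H)$ in both settings. Given that it occurs, the light vertices on the walk have prescribed degrees. Each hub on the walk has at most $2j+2$ forced edges, so (5) applies to it.

Let $\hat d_u=d_u$ for light vertices and $\hat d_u=w_u$ for hubs. By (1), the conditional mean of the product of the values of $f$ is, in both settings,
$$\prod_{i<j} f(\hat d_{u_i},\hat d_{u_{i+1}})\pm\eta\prod_{i<j}(\hat d_{u_i}\hat d_{u_{i+1}})^{-1/2}.$$
Likewise, the conditional mean of each product in (8) is $1\pm\eta$ times its value at $\hat d$. Summing over $H$ with the help of (8) and reversal, we find that the contributions of generic walks agree up to $\eta\|F\|^2$.

*Other walks.* By (8) and reversal (mass transport, in the tree), it suffices to show the following. Given $B(u_0)=A$ with $F(A)\neq0$, simple random walk from $u_0$ is nongeneric with probability at most $\eta$.

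In the tree, reveal the trace step by step. Unless a light vertex is irregular, we reveal $K^{O(r)}$ vertices. A newly explored light vertex has a child of a given type with probability at most $Kn^{-\delta}$. A step from a hub of type $a$ to a new child reaches type $b$ with probability $p_{ab}/\bar d_a\le2n^{-\delta}$. So the walk is nongeneric with probability at most $\eta$.

In the graph, each generic trace has the same probability as in the tree, up to a factor $1\pm\eta$. The claim therefore holds there too. ∎

## 4. Proof of Theorem 8

### 4.1. Outline of the proof

Fix a polynomial $q$ with $|q|\le1/2$ on $\Sigma$ and $q\ge1$ on $I^{3\gamma}$, and put $\ell=m\deg q$. Call a vertex $v$ *giant* if $w_v>K'$. For light $u$, let $U(u)$ be the set of vertices reachable from $u$ by a path of length at most $\ell$ without giant vertices.

We call $u$ *tangled* if $G[U(u)]$ has more than one cycle, or if some giant vertex has more than $60/\delta$ neighbors in $U(u)$.

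**Lemma 12.** *Let $u$ be light.*

1. *It is tangled with probability at most $n^{o(1)}\theta^2+O(n^{-20})$. Given $B(u)=A$ for a simple ball $A$, it is tangled with probability at most $n^{-\delta/2}$.*
2. *If $\mathcal E$ holds and $u$ is not tangled, then $\|y(M(G'))\mathbf e_u\|\le2^{1-m}$ for $G'=G$ and for every $G'=G-e$.*

For an edge $e=ab$ let $\Lambda(e)=\Lambda_r(a)\cup\Lambda_r(b)$. This set is the same in $G$ and in $G-e$. Let $Z_e$ be the coordinate projection onto its complement. Note that $e$ belongs to $B(u)$ if and only if $u\in\Lambda(e)$. Call $e$ *clean* if $\Lambda(e)$ contains no tangled vertex.

**Lemma 13.** *Suppose that $\mathcal E$ holds and that $e$ is a clean edge of $G$. Let $G_1,G_2$ be the graphs $G,G-e$ in either order. Let $X_i=h(M(G_i))$, and compute $S_e$ in $G_1$. Then*
$$\|X_2-X_1\|_F\le O(\|S_eX_1\|_F)+n^{-10},\qquad\|Z_e(X_2-X_1)Z_e\|_F\le\eta\|S_eX_1\|_F+n^{-10}.$$

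We prove these lemmas in sections 4.2 and 4.3.

*Proof of Theorem 8.* Call a contribution *negligible* if it is at most $n^{1+o(1)}\theta^2+O(n^{-3})$. The complement of $\mathcal E$ contributes negligibly to each of the sums below. By Lemma 12, so does any term bounded by $K^{O(r)}$ times the number of tangled vertices. We consider three kinds of pairs $(u,v)$.

*Simple balls that are apart.* Here (6) shows that $\mathcal X(B(u),B(v))$ is $1\pm\eta$ times $\mathbf E[X_{uv}\mid B(u),B(v)]$. So it suffices to bound the conditional variances. Given the two balls, the pairs that avoid their interiors remain independent, with their original probabilities. Fact 4 gives
$$\sum_{u,v}\mathbf E\operatorname{Var}(X_{uv}\mid B(u),B(v))\le\mathbf E\sum_{e\in G}\|Z_e(X(G)-X(G-e))Z_e\|_F^2 .$$
By Lemma 13 and (4), the clean edges contribute $\eta\Xi$ plus a negligible term.

Any other edge contributes $O(L^2)$. Indeed, $h$ is $L$-Lipschitz, and hence it is $L$-Lipschitz on symmetric matrices in the Frobenius norm. On $\mathcal E$ there are at most $K^{O(r)}$ such edges per tangled vertex.

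*Near pairs.* If $(u,v)$ is near, then $u\in\Lambda_{2r+1}(v)$. On $\mathcal E$ this set has size $K^{O(r)}$. If it contains no tangled vertex, then Lemma 12 gives
$$\|1_{\Lambda_{2r+1}(v)}X\mathbf e_v\|\le\|1_{\Lambda_{2r+1}(v)}Y\|\,\|X\mathbf e_v\|\le\eta\|X\mathbf e_v\| .$$
Each of the other $v$ contributes at most $1$, and their total is negligible.

*Balls that are not simple.* By symmetry it remains to bound the expected sum of $\|X\mathbf e_u\|^2$ over those $u$ for which $B(u)$ is not simple. On $\mathcal E$ such a ball contains a cycle. So it contains an edge $e=ab$ outside a breadth first search tree, with $a$ interior. In $G-e$ we then have
$$a\text{ is light},\qquad b\in B_{2r}(a), \tag{9}$$
and $u\in\Lambda_r(a)$. Edges that are not clean again contribute negligibly.

Put $\omega_c=s_c+\mathbf 1_{\Lambda_r(c)}$, computed in $G-e$. For a clean edge, Lemma 13 with $G_1=G-e$ gives
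$$\sum_{u\in\Lambda_r(a)}\|X(G)\mathbf e_u\|^2\le O(1)\sum_v(\omega_a+\omega_b)(v)\,\|X(G-e)\mathbf e_v\|^2+O(n^{-20}).$$
The right-hand side depends only on $G-e$. We take expectations and sum over $(a,b)$, using that for $e\notin G_1$
$$\Pr[G=G_1+e]=\frac{p_e}{1-p_e}\Pr[G=G_1]\le2Kn^{-\delta}\Pr[G=G_1].$$
In the graphs $G_1$ that arise, light vertices have degree at most $2K$. So a vertex $c$ lies in at most $K^{O(r)}(d_c+1)$ pairs satisfying (9). Also, by (4),
$$\sum_c(d_c+1)\,\omega_c(v)\le K^{O(r)}\qquad\text{for every }v. \tag{10}$$
The total is therefore $K^{O(r)}n^{-\delta}\Xi=\eta\Xi$, plus a negligible term. ∎

### 4.2. Proofs of Lemmas 12 and 11

*Proof of Lemma 12.* Expose a breadth first search tree of $U=U(u)$. Unless some vertex is irregular, $|U|\le(2K')^{\ell+1}=n^{o(1)}$.

The unexposed pairs inside $U$ are independent, and each has probability at most $\theta K'^2$. So at least two of them are present with probability at most $n^{o(1)}\theta^2$. The expected number of edges from $U$ to a given giant vertex is at most $|U|K'n^{-\delta}\le n^{-\delta/2}$. So there are more than $60/\delta$ of them with probability at most $n^{-30}$.

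Now condition on $B(u)=A$, and expose all pairs at the vertices of $U$ in breadth first order. Call an edge outside $A$ a *collision* if it leads to a vertex that lies in $A$ or has been seen before. Unless some vertex is irregular, only $n^{o(1)}$ pairs can produce a collision, each with probability at most $K'n^{-\delta}$. Without a collision the exposed graph is a tree, and $u$ is not tangled. This proves part 1.

For part 2, write $M'=M(G')$. Let $\tilde M$ be obtained from $M'$ by deleting the entries between $U$ and the giant vertices. By (3), $\|M'-\tilde M\|=O(K'^{-1/2})$. Both matrices are contractions, so
$$\|q(M')^m-q(\tilde M)^m\|\le e^{O(m)}K'^{-1/2}\le2^{-m}.$$
Walks of length at most $\ell$ from $u$ along nonzero entries of $\tilde M$ stay in $U$. Hence $q(\tilde M)^m\mathbf e_u=q(M'_{U\times U})^m\mathbf e_u$, which has norm at most $2^{-m}$ by Lemma 5. Finally, $0\le y\le|q|^m$. ∎

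*Proof of Lemma 11.* By Cauchy–Schwarz it suffices to show that
$$\mathbf E\sum_{u\text{ light}}F(B(u))^2\,\|Y\mathbf e_u\|^2\,|\Lambda_{2r+1}(u)|\le\eta\|F\|^2 .$$
Condition on $B(u)=A$, with $A$ simple. By (5) and Lemma 12, the conditional mean of $\|Y\mathbf e_u\|^2|\Lambda_{2r+1}(u)|$ is at most $K^{O(r)}(4^{-m}+n^{-\delta/2})=\eta$. Now sum over $A$ using (6). ∎

### 4.3. Proof of Lemma 13

We first show that a disturbance at $e$ stays inside $\Lambda(e)$. This will be needed for trees as well.

**Lemma 14.** *Let $e$ be an edge of $G$ or of a typed tree. Suppose that all vertices within distance $r$ of $e$ are regular, and that every hub has $O(1)$ neighbors in $\Lambda(e)$. Let $M_*$ and $S_e$ each be computed with or without $e$. Then $\|Z_e\exp(itM_*)S_e\|\le\eta$ for $|t|\le r/10$.*

*Proof.* Let $e=ab$. Outside $\Lambda_2(a)\cup\Lambda_2(b)$ the entries of $S_e$ are $O(K^{-1/2})$, so we may discard them. By (3), deleting the entries of $M_*$ between $\Lambda(e)$ and the hubs changes $\exp(itM_*)$ by $O(rK^{-1/2})$ in norm.

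After both changes, $Z_eM_*^jS_e=0$ for $j\le r-2$. The Taylor remainder of the exponential has norm at most $|t|^{r-1}/(r-1)!=\eta$. ∎

Now assume the hypotheses of Lemma 13. Write $M_i=M(G_i)$, $Y_i=y(M_i)$, $\Delta=M_2-M_1$, $S=S_e$, $Z=Z_e$, and $a_i=\|SX_i\|_F$.

The entries of $S$ are $O(K^{-1/2})$ except at $O(K)$ untangled light vertices. Therefore Lemma 12 gives
$$\|SY_1\|,\ \|SY_2\|\le\eta. \tag{11}$$
Lemma 14 applies as well. Indeed, if $a$ is untangled, then a hub has at most $60/\delta$ neighbors in $\Lambda_r(a)$ if it is giant, and at most two otherwise.

We use the identity
$$X_2-X_1=Y_2(X_2-X_1)Y_1+X_2(1-Y_1)-(1-Y_2)X_1. \tag{12}$$

*The first term.* If $M_1x=zx$ and $M_2x'=z'x'$, then $(z'-z)\langle x',x\rangle=\langle x',\Delta x\rangle$. The definition of $h$ gives
$$|h(z')-h(z)|\le L|z'-z|\big(h(z)+h(z')+e^{-L\gamma}\big).$$
Expand in the two eigenbases, and then use Lemma 6 and (11). This yields
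$$\|Y_2(X_2-X_1)Y_1\|_F\le L\big(\|Y_2\Delta X_1\|_F+\|X_2\Delta Y_1\|_F+e^{-L\gamma}\|\Delta\|_F\big)\le\eta(a_1+a_2)+n^{-20}.$$

*The other two terms.* For $z\in I^\gamma$, let $g_z(\xi)=(1-y(\xi))/(\xi-z)$, multiplied by a fixed smooth compactly supported function that equals $1$ on $[-1,1]$. If $M_1x=zx$, then
$$(1-Y_2)x=g_z(M_2)(M_2-z)x=g_z(M_2)\Delta x.$$
The functions $g_z$ are uniformly bounded, and their Fourier transforms decay faster than any power, uniformly in $z$. So Fourier inversion and Lemma 14 give $\|Zg_z(M_2)S\|\le\eta$. Summing over the eigenvectors of $M_1$ and using Lemma 6, we obtain
$$\|(1-Y_2)X_1\|_F=O(a_1),\qquad\|Z(1-Y_2)X_1\|_F\le\eta a_1 .$$
The same holds with the indices exchanged. Hence (12) yields
$$\|X_2-X_1\|_F\le O(a_1+a_2)+n^{-20},\qquad\|Z(X_2-X_1)Z\|_F\le\eta(a_1+a_2)+n^{-20}.$$

It remains to bound $a_2$. We have
$$SX_2=SY_2(X_2-X_1)+SX_1-S(1-Y_2)X_1.$$
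By (11), $a_2\le\eta\|X_2-X_1\|_F+O(a_1)\le\eta a_2+O(a_1)+n^{-20}$. Thus $a_2=O(a_1+n^{-20})$, and Lemma 13 follows. ∎

## 5. Proof of Lemma 9

We complexify $\mathcal H$. Fix a unit vector $F$ in the range of $1_I(\mathcal M)$, and put $F_s=\exp(is\mathcal M)F$. Then $y(\mathcal M)F_s=F_s$. A function in $\mathcal H$ may concentrate on events of tiny measure, so such events cannot simply be discarded.

### 5.1. Irregular vertices

Let $\mathcal N$ and $\mathcal U$ be the events that the root is within distance $5r$ and $6r$, respectively, of an irregular vertex. We claim that
$$\|1_{\mathcal N}F_s\|\le\eta\qquad\text{for all }s. \tag{13}$$

First, the vertices $v$ with $(T,v)\in\mathcal U$ almost surely form finite components. To see this, note that the expected number of paths of length $13rj$ from the root is at most $n^{13rj}$. Along such a path, the trees hanging off its vertices are independent by the Mecke formula. So the events that the vertices at positions $13r,26r,\dots,13rj$ lie in $\mathcal U$ are independent. By (5), each has probability at most $n^{O(r)}\exp(-K^{1/4})$. The expected number of such paths inside $\mathcal U$ therefore tends to zero as $j\to\infty$.

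Let $\mathcal M_{\mathcal U}=1_{\mathcal U}\mathcal M1_{\mathcal U}$. By mass transport we may compute norms by averaging over the finite component of the root. So Lemma 5 gives $\|g(\mathcal M_{\mathcal U})\|\le\max_\Sigma|g|$ for every polynomial $g$.

As $y$ is smooth, there is a polynomial $g$ of degree at most $r$ with $|g-y|\le\eta$ on $[-1,1]$. We have $g(\mathcal M)1_{\mathcal N}=g(\mathcal M_{\mathcal U})1_{\mathcal N}$, and $y=0$ on $\Sigma$. Hence $\|y(\mathcal M)1_{\mathcal N}\|\le\eta$, which implies (13).

### 5.2. Deleting an edge

Let $\mathcal K$ be the Hilbert space of functions $\Phi(T,e,v)$ with
$$\|\Phi\|^2=\int\sum_v|\Phi(T,e,v)|^2\,d\vec\mu(T,e).$$
By mass transport, this equals $\int\sum_e|\Phi(T,e,o)|^2d\mu$, where $e$ runs over directed edges. Let $\mathbf M$ and $\mathbf M'$ act on the variable $v$ by $M(T)$ and $M(T-e)$. By Lemma 5, $y(\mathbf M)=y(\mathbf M')=0$.

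For $\Phi\in\mathcal H$ and a forest $T$, let $\Phi^T$ be the function $v\mapsto\Phi(T,v)$, evaluated on the component of $v$. With $\Delta=M(T)-M(T-e)$, define maps from $\mathcal H$ to $\mathcal K$ by
$$\nabla\Phi=\Phi^T-\Phi^{T-e},\qquad\mathbf D\Phi=\Delta\Phi^T,\qquad\mathbf D'\Phi=\Delta\Phi^{T-e}.$$
By the description of $\vec\mu$, both components of $T-e$ have laws absolutely continuous with respect to $\mu$. So these maps are well defined, and $\nabla$ is closed on its maximal domain. This domain contains all bounded functions of a finite neighborhood of the root, so it is dense. By Lemma 6 and (4), $\|\mathbf D\|=O(1)$ and $\|\mathbf D'\|=O(\sqrt n)$.

Directly from the definitions,
$$\nabla\mathcal M=\mathbf M'\nabla+\mathbf D=\mathbf M\nabla+\mathbf D'.$$
In particular, $\mathcal M$ is bounded on the domain of $\nabla$ with its graph norm. On this domain Duhamel's formula reads
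$$\nabla e^{it\mathcal M}=e^{it\mathbf M'}\nabla+i\int_0^te^{i(t-s)\mathbf M'}\mathbf De^{is\mathcal M}\,ds .$$
Write $y(z)=\int\hat y(t)e^{itz}dt$, and integrate against $\hat y$. The first term on the right vanishes, and the second is a bounded operator. Since $\nabla$ is closed, the resulting formula for $\nabla y(\mathcal M)$ extends to all of $\mathcal H$. The same argument works with $\mathbf M$ and $\mathbf D'$. Hence
$$\nabla F=i\int\hat y(t)\int_0^te^{i(t-s)\mathbf M'}\mathbf DF_s\,ds\,dt=i\int\hat y(t)\int_0^te^{i(t-s)\mathbf M}\mathbf D'F_s\,ds\,dt. \tag{14}$$

Let $\mathbf Z$ act on $\mathcal K$ by $Z_e$. We apply it to the first formula in (14). Times $|t|>r/10$ contribute $\eta$, because $\hat y$ decays rapidly. For the other times there are two cases.

- Suppose all vertices within distance $r$ of $e$ are regular. In a tree, a hub has at most one neighbor in the connected set $\Lambda(e)$, so Lemma 14 applies. By Lemma 6 and (4), these $(T,e)$ contribute $\eta$.
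- Otherwise $S_e$ is supported on vertices in $\mathcal N$. By Lemma 6, (4), and (13), these $(T,e)$ also contribute $\eta$.

Thus $\|\mathbf Z\nabla F\|\le\eta$.

Given $B(o)$, the subtrees attached to the noninterior vertices of this ball form a Poisson process. Removing one of them amounts to deleting an edge $e$ with $o\notin\Lambda(e)$. So Fact 4 gives
$$\big\|F-\mathbf E[F\mid B(o)]\big\|\le\|\mathbf Z\nabla F\|\le\eta .$$

### 5.3. Repeated types

We have $\Pi F=\mathbf 1\{B(o)\text{ simple}\}\,\mathbf E[F\mid B(o)]$. In view of (13), it remains to show $\|1_{\mathcal C}F\|\le\eta$, where $\mathcal C$ is the event that $\mathcal N$ fails and $B(o)$ has two vertices of the same type.

Call $(T,e)$, with $e=(a,b)$, *repeating* if the following hold: $a$ is light; the ball $B_{2r}(a)$ in $T-e$ contains a vertex of the same type as $b$; and all vertices within distance $2r+1$ of $e$ are regular. On $\mathcal C$ there is a repeating edge with $o\in\Lambda_r(a)$. Indeed, take the edge above the deeper of two vertices of equal type, breaking ties arbitrarily.

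We write $F(T,o)=F(T-e,o)+\nabla F(T,e,o)$, and we use the second formula in (14) together with Lemma 6. With $\omega_c=s_c+\mathbf 1_{\Lambda_r(c)}$ computed in $T-e$, this gives
$$\|1_{\mathcal C}F\|^2\le O(1)\sup_s\int_{\text{repeating}}\sum_v(\omega_a+\omega_b)(v)\,|F_s(T-e,v)|^2\,d\vec\mu .$$

We now bound the marginals of the two components of $T-e$ under $\vec\mu$ restricted to repeating pairs.

- Given the component of $a$, there are $K^{O(r)}$ possible types for $b$. So the marginal of this component is at most $K^{O(r)}n^{-\delta}\mu$.
- For a fixed type $b$, we have $\sum_{a\text{ light}}\Pr[B_{2r}(o)\text{ in }\mathbf T_a\text{ contains type }b]\le K^{O(r)}w_b$. This follows by summing over paths, read backwards from $b$. Also $p_{ab}\le Kn^{-\delta}$, and $w_b\le2K(d_b+1)$ by regularity. So the marginal of the component of $b$ is at most $K^{O(r)}n^{-\delta}(d_b+1)\mu$.

Finally we apply mass transport and (10), with the sum in (10) restricted to those $c$ for which all degrees in $\Lambda_r(c)$ are at most $2K$. The integral is at most $K^{O(r)}n^{-\delta}\|F_s\|^2=\eta$. ∎

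## 6. Proof of Theorem 3

### 6.1. The decomposition

Let $\mathbf T$ be the following weighted tree. The root has weight distributed as $W$. A vertex of weight $x$ has Poisson($x$) children, whose weights are independent and have the size-biased law of $W$.

For balanced $P$, the measure $\mu/n$ is generated in three steps. First draw $\mathbf T$. Then draw classes $\psi_v$ from the stationary Markov chain on $\mathbf T$ with transition matrix $Q$. Finally give each vertex an independent uniform type among those of its class and weight.

Let $\chi_1,\dots,\chi_k$ be an eigenbasis of $Q$ that is orthonormal in $\ell^2(\pi)$. Then
$$\mathbf E[\chi_i(\psi_v)\chi_j(\psi_{v'})\mid\mathbf T]=\mathbf 1\{i=j\}\,\lambda_i^{\operatorname{dist}(v,v')}.$$

Let $\mathcal H_\lambda$ be the Hilbert space obtained by completing the kernels $\alpha(\mathbf T,o,v)$ of bounded range for which
$$\|\alpha\|^2=\mathbf E\sum_{v,v'}\alpha(\mathbf T,o,v)\,\alpha(\mathbf T,o,v')\,\lambda^{\operatorname{dist}(v,v')}$$
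is finite. Define $(\mathcal M_\lambda\alpha)(\mathbf T,o,v)=\sum_{u\sim o}f(d_o,d_u)\,\alpha(\mathbf T,u,v)$.

The maps $\alpha\mapsto n^{-1/2}\sum_v\alpha(\mathbf T,o,v)\chi_i(\psi_v)$ embed the spaces $\mathcal H_{\lambda_i}$ isometrically as mutually orthogonal subspaces of $\mathcal H$. They intertwine $\mathcal M_{\lambda_i}$ with $\mathcal M$. For part 1 it thus suffices to show that the range of $1_I(\mathcal M)$ lies in their sum.

Let $F$ be a bounded function of the ordinary neighborhood of radius $j$ of the root. Such functions are dense. Conditionally on $\mathbf T$, subtract from $F$ its projection onto the span of the variables $\chi_i(\psi_v)$ with $\operatorname{dist}(o,v)\le j$. Call the remainder $F^\perp$. Then $F-F^\perp$ lies in the sum of our subspaces, and $\mathbf E[F^\perp\mid\mathbf T,\psi_v]=0$ for all these $v$.

By the Markov property, the values of $F^\perp$ at two vertices at distance more than $2j$ are uncorrelated given $\mathbf T$. Hence, by Lemma 5, every polynomial $g$ satisfies
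$$|\langle F^\perp,g(\mathcal M)F^\perp\rangle|\le n\|F\|_\infty^2\,\mathbf E\,|\{v:\operatorname{dist}(o,v)\le2j\}|\cdot\max_\Sigma|g| .$$
So the spectral measure of $F^\perp$ is supported on $\Sigma$. Therefore $1_I(\mathcal M)F=1_I(\mathcal M)(F-F^\perp)$, which proves part 1.

### 6.2. The threshold

Let $f\ge0$, and write $|v|=\operatorname{dist}(o,v)$. For $z>\rho$ define
$$\Gamma_l(z)=\mathbf E\sum_{|v|=l}\big(z-M(\mathbf T)\big)^{-1}_{ov},\qquad\kappa=\sup_{z>\rho}\ \limsup_{l\to\infty}\Gamma_l(z)^{1/l}. \tag{15}$$

Take $\alpha_0=\mathbf 1\{v=o\}$. Since trees are bipartite,
$$\sum_jz^{-j-1}|\langle\alpha_0,\mathcal M_\lambda^j\alpha_0\rangle|=\sum_l|\lambda|^l\,\Gamma_l(z).$$
If $|\lambda|\kappa>1$, this diverges for some $z>\rho$. Hence $\|\mathcal M_\lambda\|\ge z>\rho$.

Conversely, let $|\lambda|\kappa\le1$ and $z>\rho$. For $\rho<z'<z$ we have $\Gamma_l(z)\le(z'/z)^l\Gamma_l(z')$. So $\sum_l|\lambda|^{(l-2b)_+}\Gamma_l(z)$ converges for each $b$. If $\alpha$ has range $b$ and $\sum_v|\alpha(\mathbf T,o,v)|\le C$, then
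$$|\langle\alpha,\mathcal M_\lambda^j\alpha\rangle|\le C^2\,\mathbf E\sum_v(M(\mathbf T)^j)_{ov}\,|\lambda|^{(|v|-2b)_+}=O(z^j)\qquad(j\to\infty).$$
Such kernels are dense, so $\|\mathcal M_\lambda\|\le z$. This proves part 2.

### 6.3. The regularized Laplacian

Put $t=(1+\tau)^{-1/2}<1$. Root a finite tree, and use $2x_ux_v\le tx_u^2+x_v^2/t$ for each child $v$ of $u$. This gives
$$2\sum_{uv\text{ edge}}x_ux_v\le t\sum_v(d_v+\tau)x_v^2,$$
so $\rho\le t$. Large stars show that $\rho=t$.

Let $\mathbf T^*$ be the subtree of a child of the root of $\mathbf T$, with degrees as in $\mathbf T$. Its mean offspring number is $\tilde d$. For $z\ge t$, give a walk in $\mathbf T^*$ the weight $\prod(z(d_u+\tau))^{-1}$, with one factor per visit to a vertex $u$.

For $v$ at depth $l\ge1$, let $\beta(v)$ be the total weight of the walks from the root of $\mathbf T^*$ to the parent of $v$ that avoid $v$. It does not depend on the subtree of $v$. Put
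$$a_l(z)=\mathbf E\sum_{|v|=l}\beta(v),\qquad b_l(z)=\mathbf E\sum_{|v|=l}\beta(v)^2.$$
Concatenating walks shows that both sequences are supermultiplicative.

Let $z>t$. Split a walk from $o$ to $v$ in $\mathbf T$ at its last visit to $o$ and its first subsequent visit to $v$. The two outer pieces sum to diagonal resolvent entries, which lie in $[1/z,1/(z-t)]$. Hence $\Gamma_{l+1}(z)/a_l(z)$ is bounded above and below by positive constants independent of $l$. Fekete's lemma and monotone convergence now give
$$\kappa=\sup_{z>t}\sup_la_l(z)^{1/l}=\lim_{l\to\infty}a_l(t)^{1/l}.$$

If $u$ is the parent of $v$, then $\beta(v)$ is at most $d_u^{-1/2}$ times the resolvent entry of $\mathbf T^*$ between its root and $u$. Therefore $b_l(z)\le(z-t)^{-2}$ for all $l$. Supermultiplicativity forces $b_l(z)\le1$, and hence $b_l(t)\le1$.

Now set $z=t$. Let $\zeta_v$ be the total weight of the closed walks at $v$ within its own subtree. With $c$ running over the children of $v$,
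$$1/\zeta_v=1/t+(d_v-1)t-\sum_c\zeta_c.$$
Induction on a depth cutoff shows that $\zeta_v\le t$. The same bound holds for the weight $\zeta_v'$ of the closed walks at the parent of $v$ that avoid $v$.

Let $\tilde\beta(v)$ be the product of $\zeta_u$ over the proper ancestors $u$ of $v$. It is the weight of all walks from the root to the parent of $v$, and so it equals $\beta(v)/(1-\zeta_v\zeta'_v)$. Thus
$$(1-t^2)\tilde\beta(v)\le\beta(v)\le\tilde\beta(v)\le t^{|v|}. \tag{16}$$
In particular $\kappa\le\tilde dt$.

The numbers $\xi_v=1-\zeta_v/t\ge0$ satisfy $\xi_v=t\zeta_v\sum_c\xi_c$. Iterating from the root of $\mathbf T^*$, whose value we call $\xi$, we get
$$\xi=t^l\sum_{|v|=l}\tilde\beta(v)\,\xi_v .$$
There are two cases.

- If $\mathbf E\xi>0$, take expectations. By (16) and the independence of $\beta(v)$ and $\xi_v$, we get $1-t^2\le t^la_l(t)\le1$. Hence $\kappa=1/t$, and $1/t\le\tilde dt$.
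- If $\xi=0$ almost surely, then $\tilde\beta(v)=t^{|v|}$, and (16) gives $\kappa=\tilde dt$. Also $(1-t^2)^2(\tilde dt^2)^l\le b_l(t)\le1$ for all $l$, so $\tilde dt\le1/t$.

In both cases $\kappa=\min\{1/t,\ \tilde dt\}$, which proves part 3. ∎

## REFERENCES

[1] D. Aldous and R. Lyons, *Processes on unimodular random networks*, Electron. J. Probab., 12 (2007), pp. 1454–1508.

[2] N. Alon and N. Kahale, *A spectral technique for coloring random 3-colorable graphs*, SIAM J. Comput., 26 (1997), pp. 1733–1748.

[3] A. Bandeira, M. Boedihardjo, and R. van Handel, *Matrix concentration inequalities and free probability*, Invent. Math., 234 (2023), pp. 419–487.

[4] R. Bauerschmidt, J. Huang, and H.-T. Yau, *Local Kesten–McKay law for random regular graphs*, Comm. Math. Phys., 369 (2019), pp. 523–636.

[5] C. Bordenave and B. Collins, *Eigenvalues of random lifts and polynomials of random permutation matrices*, Ann. of Math., 190 (2019), pp. 811–875.

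[6] C. Bordenave, M. Lelarge, and L. Massoulié, *Nonbacktracking spectrum of random graphs: Community detection and nonregular Ramanujan graphs*, Ann. Probab., 46 (2018), pp. 1–71.

[7] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[8] T. Brailovskaya and R. van Handel, *Universality and sharp matrix concentration inequalities*, Geom. Funct. Anal., 34 (2024).

[9] S. Brooks and E. Lindenstrauss, *Non-localization of eigenfunctions on large regular graphs*, Israel J. Math., 193 (2013), pp. 1–14.

[10] C.-F. Chen, J. Garza-Vargas, J. Tropp, and R. van Handel, *A new approach to strong convergence*, arXiv:2405.16026.

[11] A. Coja-Oghlan and A. Lanka, *Finding planted partitions in random graphs with general degree distributions*, SIAM J. Discrete Math., 23 (2009), pp. 1682–1714.

[12] L. Dall'Amico, R. Couillet, and N. Tremblay, *A unified framework for spectral clustering in sparse graphs*, J. Mach. Learn. Res., 22 (2021).

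[13] D. Dong and T. McKenzie, *The Bethe-Hessian down to the percolation threshold*, arXiv:2608.16672.

[14] J. Friedman, *A proof of Alon's second eigenvalue conjecture and related problems*, Mem. Amer. Math. Soc., 195 (2008).

[15] L. Gulikers, M. Lelarge, and L. Massoulié, *Non-backtracking spectrum of degree-corrected stochastic block models*, in Proceedings of the 8th ITCS, 2017.

[16] U. Haagerup and S. Thorbjørnsen, *A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group*, Ann. of Math., 162 (2005), pp. 711–775.

[17] G. Last and M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press, 2017.

[18] C. Le, E. Levina, and R. Vershynin, *Concentration and regularization of random graphs*, Random Structures Algorithms, 51 (2017), pp. 538–561.

[19] R. Oliveira, *Concentration of the adjacency matrix and of the Laplacian in random graphs with independent edges*, arXiv:0911.0600.

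[20] T. Qin and K. Rohe, *Regularized spectral clustering under the degree-corrected stochastic blockmodel*, in Advances in Neural Information Processing Systems 26, 2013.

[21] L. Stephan and L. Massoulié, *Non-backtracking spectra of weighted inhomogeneous random graphs*, Math. Stat. Learn., 5 (2022), pp. 201–271.

[22] L. Stephan and Y. Zhu, *Community detection with the Bethe-Hessian*, in Proceedings of COLT, 2025.

[23] *Strong convergence of the degree regular block model by the polynomial method*, preprint, arXiv:2612.17118.
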